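\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diag}{\operatorname{diag}}
\def\bA{\mathbf A}\def\bB{\mathbf B}\def\bD{\mathbf D}\def\bE{\mathbf E}
\def\bH{\mathbf H}\def\bI{\mathbf I}\def\bM{\mathbf M}\def\bP{\mathbf P}
\def\bR{\mathbf R}\def\bS{\mathbf S}\def\bV{\mathbf V}\def\bX{\mathbf X}
\def\bY{\mathbf Y}\def\bZ{\mathbf Z}
\def\bv{\mathbf v}\def\bx{\mathbf x}\def\by{\mathbf y}
\def\hA{\hat{\mathbf A}}\def\hD{\hat{\mathbf D}}\def\hP{\hat{\mathbf P}}
\def\hS{\hat{\mathbf S}}\def\hX{\hat{\mathbf X}}\def\hY{\hat{\mathbf Y}}
\def\cC{\mathcal C}\def\cD{\mathcal D}\def\cG{\mathcal G}\def\cH{\mathcal H}
\def\cN{\mathcal N}\def\cU{\mathcal U}\def\cW{\mathcal W}
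\def\hG{\hat{\mathcal G}}
\def\bOm{\boldsymbol\Omega}\def\bLa{\boldsymbol\Lambda}

\begin{document}
\title{Sharp Sensitivity of Normalized Graph Convolutional Neural Networks
to Random Edge Errors:\\ A Fourth-Root Law in the Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph Convolutional Neural Networks (GCNNs) are often run on graphs with missing and spurious edges.
For independent edge errors, Wang, Ollila and Vorobyov bounded the expected output difference by a multiple of the expected spectral error of the graph shift operator (GSO).
For normalized GSOs and a given gain of the weights, their bound is linear in the total number $T$ of graph shifts.
This paper determines the true worst-case order for networks with positively homogeneous hidden activations, such as ReLU.
If edges are deleted with probability $\epsilon_1$ and inserted with probability $\epsilon_2$ on $N$ nodes, the root-mean-square output difference, relative to the gain and the input norm, is $O(\epsilon_1^{1/2}T^{1/4}+(N\epsilon_2T)^{1/2})$, and both terms are optimal.
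For the normalized adjacency matrix, we also find the joint dependence on $T$, the error budgets and the minimum degree $\delta$, up to absolute constants.
In particular, deleting half of the edges at random has a vanishing worst-case effect exactly when $\delta\to\infty$ and $T=o(\delta^2)$.
The results apply to the Graph Convolutional Network (GCN) and the Simple Graph Convolution Network (SGCN).
\end{abstract}
\begin{IEEEkeywords}
Sensitivity analysis, graph convolutional neural network, normalized adjacency matrix, random edge perturbation
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{G}{raph} convolutional neural networks (GCNNs) alternate nonlinear activations with polynomials of a graph shift operator (GSO).
Widely used examples, including the Graph Convolutional Network (GCN) \cite{kipf} and the Simple Graph Convolution Network (SGCN) \cite{wu}, take a degree-normalized adjacency matrix as the GSO.
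A network with $L$ layers and filters of order $K$ shifts its input up to $T=KL$ times.
An error in the graph enters every one of these shifts, so it matters how fast its effect grows with $T$.

Most answers pass through the spectral norm of the GSO error $\bE$.
In \cite{gama}, stability is proved for perturbations of small norm.
In \cite{kenlay1,kenlay2}, the output differences of filters, SGCN and GCN are bounded in terms of $\|\bE\|$, which is then related to the edited edges.
The starting point of our work is the paper of Wang, Ollila and Vorobyov \cite{wang}.
It adopts the error model of \cite{miettinen}, which allows random deletions and insertions of any scale.
Its main result \cite[Theorem~3]{wang} bounds the expected output difference of a multilayer GCNN by an affine function of $\E\|\bE\|$.
For normalized GSOs and weights of unit gain, this gives $T\,\E\|\bE\|$.
Matrix concentration \cite{oliveira,lupeng} can be inserted into this bound.
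When half of the edges are deleted from a graph with $N$ nodes and minimum degree $\delta$, the estimate of \cite{oliveira} leads to $O(T\sqrt{\log N/\delta})$.

Random perturbations are also treated in \cite{gao}, where links are resampled at each shift, and in \cite{testa}.
Both analyses are for small perturbations, and their constants grow with $N$.
The work \cite{nzhang} averages over the input signal, and its multilayer bound retains the spectral norm of the filter error.
In \cite{yzhang}, the matrix Bernstein inequality is applied to a one-layer Laplacian network.
The recent study \cite{gany} asks when spectral bounds for sum-aggregating networks improve on the trivial bound, and finds that this fails beyond a critical depth.
To our knowledge, the correct dependence on depth under the model of \cite{wang} has not been determined, even for the linear filter $\bS^K$.

In this paper, we determine it for normalized GSOs and positively homogeneous hidden activations.
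Our contributions are the following.

\textit{1. A fourth-root law.}
The factor $T\,\E\|\bE\|$ is replaced by $\epsilon_1^{1/2}T^{1/4}+(N\epsilon_2T)^{1/2}$ (Corollary~\ref{cor:free}).
The bound has no remainder term and does not involve the maximum degree or a spectral gap.
The graph size enters only through $N\epsilon_2$, which bounds the expected number of insertions at a node.

\textit{2. The role of the minimum degree.}
Theorem~\ref{thm:main} refines this law in terms of $\delta$.
For the normalized adjacency matrix with half of the edges deleted, it guarantees a small output difference for large $\delta$ and $T\ll\delta^2$.
The spectral argument above requires $T\ll\sqrt{\delta/\log N}$.

\textit{3. Matching lower bounds.}
Theorem~\ref{thm:lower} shows that, for the normalized adjacency matrix, the refined bound is attained up to an absolute constant in all parameters at once.
The fourth-root law is optimal both with and without self-loops.

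The proofs borrow several ideas.
The decay of energy along the layers of a GCN comes from work on oversmoothing \cite{oono,cai}.
Our pointwise estimate adapts the path-and-volume argument behind return probability bounds for random walks \cite{aldous,lyons,op}, and we differentiate in the deletion probability as in Russo's formula \cite{russo}.
The new step is a differential inequality for a variational quantity that controls the error created by one shift.
It remains valid when deletions disconnect the graph.

\textbf{Outline.}
Sections~\ref{sec:prelim} and~\ref{sec:problem} describe the networks and the error model.
Section~\ref{sec:shift} treats one graph shift, Section~\ref{sec:gcnn} treats the whole network, and Section~\ref{sec:tight} gives the lower bounds.
Section~\ref{sec:concl} discusses what remains open.
The main proofs are in the appendices.

\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm.
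Row $u$ of $\bY$ is $\bY_u$, and $|\cdot|$ is the Euclidean norm of a vector attached to one node.
The sign $\le$ between vectors or matrices is entrywise.
The relation $x\lesssim y$ means $x\le Cy$, where $C$ is an absolute constant that may change from line to line.

\section{Preliminaries}\label{sec:prelim}
\noindent\textbf{Graph and GSO.}
Let $\cG$ be a simple undirected graph on $N$ nodes, each with at least $\delta$ neighbors, where $\delta\ge1$ is an integer.
Fix $\iota\in\{0,1\}$, and let $\bA$ be the adjacency matrix with $\iota$ on the diagonal.
Thus $\iota=1$ puts a loop at every node.
The words \emph{edge} and \emph{neighbor} never refer to loops, but the degree $d_u=\sum_v\bA_{uv}$ counts the loop.
The volume $\vol(\cdot)$ of a set of nodes is the sum of its degrees.
With $\bD=\diag(d_u)$, the GSO and the random walk matrix are
\[
\bS=\bD^{-1/2}\bA\bD^{-1/2},\qquad \bP=\bD^{-1}\bA .
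\]
The case $\iota=0$ is the normalized adjacency matrix, and $\iota=1$ is the augmented GSO of GCN and SGCN.
We put $\|\bY\|_{\bD}^2=\sum_ud_u|\bY_u|^2$.
The energy that one shift removes from $\bY$ is
\begin{equation}\label{eq:diss}
\cD(\bY)=\|\bY\|_{\bD}^2-\|\bP\bY\|_{\bD}^2=\sum_{u,v}\bA_{uv}\,|\bY_v-(\bP\bY)_u|^2 .
\end{equation}

\noindent\textbf{GCNN.}
Given $K,L\ge1$ and an input $\bX_0\in\mathbb R^{N\times F_0}$, the network computes
\begin{equation}\label{eq:net}
\bX_\ell=\sigma_\ell\Big(\sum_{k=0}^K\bS^k\bX_{\ell-1}\bH_{\ell k}\Big),\qquad \ell=1,\dots,L .
\end{equation}
The widths are arbitrary. We use two assumptions.
\begin{itemize}
\item[(A1)] Each $\sigma_\ell$ applies the same $C_{\sigma_\ell}$-Lipschitz map to every row, and $\sigma_\ell(0)=0$ for $\ell<L$.
\item[(A2)] For $\ell<L$ and $c\ge0$, we have $\sigma_\ell(c\,\cdot)=c\,\sigma_\ell(\cdot)$.
\end{itemize}
ReLU, leaky ReLU and the identity satisfy both, and the last activation may be a softmax.
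The propagation depth and the gain are
\[
T=KL,\qquad \Gamma=\prod_{\ell=1}^LC_{\sigma_\ell}\sum_{k=0}^K\|\bH_{\ell k}\| .
\]

\noindent\textbf{Reduction to unit gain.}
The last activation increases a difference by at most the factor $C_{\sigma_L}$.
Dividing $\bX_\ell$ by the $\ell$th partial product of $\Gamma$ preserves (A1) and (A2).
In the proofs of upper bounds we may therefore assume that
\begin{equation}\label{eq:unit}
\sigma_L=\mathrm{id},\qquad C_{\sigma_\ell}=1,\qquad \sum_kw_{\ell k}=1,\quad\text{where } w_{\ell k}=\|\bH_{\ell k}\| .
\end{equation}
For every GSO of norm at most one, the network then fixes $\mathbf 0$ and is nonexpansive in the Frobenius norm.
Its outputs on two graphs differ by at most $2\|\bX_0\|_F$. We call this the \emph{trivial bound}.

\section{Problem Formulation}\label{sec:problem}
We use the probabilistic error model of \cite{miettinen,wang},
\begin{equation}\label{eq:model}
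\hA=\bA-\boldsymbol\Delta_{\epsilon_1}\circ\bA+\boldsymbol\Delta_{\epsilon_2}\circ(\mathbf 1\mathbf 1^\top-\bA),
\end{equation}
where $\circ$ is the entrywise product and $\boldsymbol\Delta_{\epsilon_1},\boldsymbol\Delta_{\epsilon_2}$ are adjacency matrices of independent Erd\H{o}s--R\'enyi graphs.
Each edge is deleted with probability $\epsilon_1$, each absent edge is inserted with probability $\epsilon_2$, and loops are unaffected.
Hats denote quantities on the perturbed graph $\hG$.
In particular, $\hS$ and $\hP$ are normalized by the perturbed degrees.
We allow $\hG$ to have isolated nodes. A node of degree zero has a zero row and column in $\hS$ and $\hP$.

The input and the weights are fixed, and the same realization of $\hG$ is used in all shifts.
Our object is $\E\|\hX_L-\bX_L\|_F^2$.
Its square root dominates the expected spectral norm studied in \cite{wang}.
On the input side, $\|\bX_0\|_F\le\sqrt{F_0}\|\bX_0\|$.

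Since $\max\{\|\bS\|,\|\hS\|\}=1$, the covariance terms in \cite[Theorem~3]{wang} vanish.
After the hidden features are bounded through the gain, that theorem reads
\begin{equation}\label{eq:old}
\E\|\hX_L-\bX_L\|\le\Gamma\,\|\bX_0\|\;T\;\E\|\bE\|,\qquad \bE=\hS-\bS .
\end{equation}

\begin{remark}[Why not estimate $\|\bE\|$ better?]\label{rem:cycle}
On a cycle, one deletion already forces $\|\bE\|\ge1/3$.
For any fixed $\epsilon_1>0$ and large $N$, the factor $T\,\E\|\bE\|$ is therefore of order $T$, even if the expectation is known exactly.
\end{remark}

\section{Expected Bound for One Graph Shift}\label{sec:shift}
We first consider deletions alone. Define the increasing function
\begin{equation}\label{eq:rho}
\rho(\tau)=\frac1\delta+\min\Big\{\frac{\tau}{\delta^2},\frac{\sqrt\tau}{\delta}\Big\}.
\end{equation}
For a set $\cU$ of nodes, let $\|\bY\|_{\cU}^2=\sum_{u\in\cU}\hat d_u|\bY_u|^2$.

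\begin{theorem}[One-shift bound]\label{thm:shift}
Let $\cG$ be connected, $\epsilon_2=0$ and $0<\epsilon_1\le1/2$.
Let $1\le\tau\le(\vol(\cG)/\delta)^2$ and $\epsilon_1\rho(\tau)\le1$.
There is a union $\cU$ of components of $\hG$, determined by $\hG$, $\delta$ and $\tau$, with the following properties.
\begin{itemize}
\item[(a)] $\Pr(u\notin\cU)\le8\epsilon_1\rho(\tau)$ for every node $u$.
\item[(b)] For every deterministic $\bY$, every $\hY$ depending arbitrarily on $\hG$, and every $\theta\in(0,1]$,
\begin{equation}\label{eq:shift}
\E\|\hP\hY-\bP\bY\|_{\cU}^2\le\Big(1+\frac\theta\tau\Big)\E\|\hY-\bY\|_{\cU}^2+\frac\eta\theta\,\cD(\bY),
\end{equation}
where $\eta=C\big(\epsilon_1\rho(\tau)+\iota\epsilon_1^2\tau/\delta\big)$.
\end{itemize}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:shift}.
\end{proof}

The set $\cU$ omits the small pieces that deletions cut off.
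On the rest of the graph, a shift adds squared error in proportion to the energy it removes from the clean signal.
The clean signal can lose its energy only once, so these contributions can be summed without a factor $T$.

\section{GCNN Sensitivity}\label{sec:gcnn}
Let $\alpha=N\epsilon_2/\delta$. The rates for deletions and for insertions are
\begin{equation}\label{eq:rates}
\Psi_1=\epsilon_1\Big(\frac1\delta+\min\Big\{\frac T{\delta^2},\frac{\sqrt T}\delta\Big\}\Big),\qquad
\Psi_2=\frac\alpha\delta+\alpha^2T^2+\alpha T\min\Big\{1,\frac T{\delta^2}\Big\}.
\end{equation}

\subsection{Sensitivity to Insertions}
Insertions are handled by an entrywise comparison, which does not need homogeneity.

\begin{proposition}\label{prop:ins}
Under (A1) and the model \eqref{eq:model} with $\epsilon_1=0$,
\[
\E\|\hX_L-\bX_L\|_F^2\lesssim\Gamma^2\|\bX_0\|_F^2\,\Psi_2 .
\]
\end{proposition}
\begin{proof}
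The proof is given in Appendix~\ref{app:ins}.
\end{proof}

\subsection{Sensitivity under the Full Error Model}
Combining Theorem~\ref{thm:shift} with Proposition~\ref{prop:ins} gives our main result.

\begin{theorem}[GCNN sensitivity]\label{thm:main}
Under (A1), (A2) and the model \eqref{eq:model} with $\epsilon_1\le1/2$,
\begin{equation}\label{eq:main}
\E\|\hX_L-\bX_L\|_F^2\le C\,\Gamma^2\|\bX_0\|_F^2\,
\min\Big\{1,\ \Psi_1+\Psi_2+\iota\,\frac{\epsilon_1^2T}{\delta}\Big\},
\end{equation}
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

The deletion rate $\Psi_1$ has three regimes.
For $T\le\delta$, it is of order $\epsilon_1/\delta$, as for a single shift.
For $\delta\le T\le\delta^2$, it is of order $\epsilon_1T/\delta^2$.
For $T\ge\delta^2$, it is of order $\epsilon_1\sqrt T/\delta$.
The choice $\delta=1$ gives a statement for all graphs without isolated nodes.

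\begin{corollary}[Fourth-root law]\label{cor:free}
Under (A1) and (A2), for both values of $\iota$ and all $\epsilon_1,\epsilon_2\in[0,1]$,
\[
\big(\E\|\hX_L-\bX_L\|_F^2\big)^{1/2}\lesssim\Gamma\|\bX_0\|_F\Big(\epsilon_1^{1/2}\,T^{1/4}+(N\epsilon_2T)^{1/2}\Big).
\]
\end{corollary}
\begin{proof}
If $\epsilon_1\sqrt T\ge1/2$ or $N\epsilon_2T\ge1$, use the trivial bound.
Otherwise take $\delta=1$ in \eqref{eq:main}. Then $\Psi_1+\epsilon_1^2T\le3\epsilon_1\sqrt T$ and $\Psi_2\le3N\epsilon_2T$.
\end{proof}

On the cycle of Remark~\ref{rem:cycle} with $\epsilon_2=0$, this replaces a bound of order $T$ by one that stays small for $T\ll\epsilon_1^{-2}$.

\begin{remark}[Other activations]\label{rem:other}
Without (A2), inequality \eqref{eq:main} holds with $\epsilon_1T^2/\delta$ in place of the two deletion terms.
Indeed, for $\epsilon_2=0$ the case $T=1$ gives $\E\|\bE\bX\|_F^2\lesssim(\epsilon_1/\delta)\|\bX\|_F^2$ for deterministic $\bX$.
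In the identity
\[
\hS^k\hX_{\ell-1}-\bS^k\bX_{\ell-1}=\hS^k(\hX_{\ell-1}-\bX_{\ell-1})+\sum_{j<k}\hS^j\bE\,\bS^{k-1-j}\bX_{\ell-1},
\]
the matrix $\bE$ acts only on deterministic signals, so Minkowski's inequality gives the claim.
Insertions are added as in the last step of Appendix~\ref{app:main}.
\end{remark}

\subsection{Specifications for GCN and SGCN}
Both architectures use $\iota=1$ and end with a softmax, which is $1$-Lipschitz.
The next statement is therefore a special case of Corollary~\ref{cor:free}.

\begin{corollary}\label{cor:variants}
For the ReLU GCN $\bX_\ell=\sigma_\ell(\bS\bX_{\ell-1}\bH_\ell)$ with $L$ layers,
\[
\E\|\hX_L-\bX_L\|_F^2\lesssim\big(\epsilon_1\sqrt L+N\epsilon_2L\big)\|\bX_0\|_F^2\prod_{\ell}\|\bH_\ell\|^2 .
\]
For the SGCN $\bX_1=\operatorname{softmax}(\bS^K\bX_0\bH)$,
\[
\E\|\hX_1-\bX_1\|_F^2\lesssim\big(\epsilon_1\sqrt K+N\epsilon_2K\big)\|\bX_0\|_F^2\|\bH\|^2 .
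\]
\end{corollary}

\section{Tightness of the Bounds}\label{sec:tight}
The rates \eqref{eq:rates} are already attained by the filter $\bS^K$, which is a one-layer network with $\Gamma=1$.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $\iota\in\{0,1\}$, integers $T,\delta\ge1$, and budgets $\bar\epsilon\in[0,1/2]$ and $\bar\alpha\ge0$.
There exist a graph in which every node has at least $\delta$ neighbors, probabilities $\epsilon_1\le\bar\epsilon$ and $\epsilon_2\le\bar\alpha\delta/N$, an order $K\le T$ and a unit vector $\bx$ such that
\[
\E\|(\hS^K-\bS^K)\bx\|^2\gtrsim\min\{1,\Psi_1+\Psi_2\},
\]
where the rates are evaluated at $\bar\epsilon$ and $\bar\alpha$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:lower}.
\end{proof}

For $\iota=0$, the worst-case mean-square sensitivity within given budgets is thus $\min\{1,\Psi_1+\Psi_2\}$, up to absolute constants.
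With $\bar\epsilon=1/2$ and $\bar\alpha=0$, it tends to zero if and only if $\delta\to\infty$ and $T/\delta^2\to0$.
Taking $\delta=1$ shows that Corollary~\ref{cor:free}, capped by the trivial bound, is optimal for both GSOs.
The fourth root arises on a chain of cliques: in $T$ shifts a signal diffuses across about $\sqrt T/\delta$ consecutive bridges, and losing any one of them blocks it.

\section{Conclusion and Discussion}\label{sec:concl}
For normalized GCNNs with homogeneous hidden activations, the worst-case effect of random deletions grows as the fourth root of the propagation depth.
The effect of random insertions grows as the square root.
For the normalized adjacency matrix, the dependence on the minimum degree is also sharp.

The framework of \cite{wang} is broader in scope than ours.
We do not treat unnormalized GSOs or bias terms, and for non-homogeneous hidden activations we prove only the weaker deletion rate of Remark~\ref{rem:other}.
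With self-loops and large $\delta$, we do not know whether the term $\epsilon_1^2T/\delta$ in \eqref{eq:main} is optimal.
Finally, our sharpness statements concern the worst case at a given gain, and the constants have not been optimized.
A particular trained network may be much less sensitive.

\appendices
\section{Bound for One Graph Shift}\label{app:shift}
\begin{proof}[Proof of Theorem~\ref{thm:shift}]
Write $\epsilon=\epsilon_1$, $\rho=\rho(\tau)$ and $\cD=\cD(\bY)$, and set
\[
t=\frac1{4\tau},\qquad r=\Big\lceil\frac{\sqrt\tau}\delta\Big\rceil,\qquad
m=\begin{cases}1,&\tau\le\delta^2,\\ \delta\sqrt\tau/12,&\tau>\delta^2.\end{cases}
\]
If $\tau>\delta^2$, then $r+2\le4\rho$. In both cases, $1/\delta+\tau/\delta^2\le\rho(1+\rho)$.

Let $\cH$ be any graph obtained from $\cG$ by deleting edges.
Let $\cU(\cH)$ be the union of its components with at least $m$ edges, and put $\cU=\cU(\hG)$.
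Let $\cW(\cH)$ be the set of nodes with fewer than $\delta/8$ neighbors in $\cH$.

We use a standard fact.
On a shortest path, the nodes at positions $0,3,6,\dots$ have disjoint sets of neighbors.
Hence, if a ball of radius $r+1$ is not a whole component, and each of its nodes has at least $\delta'$ neighbors, then
\begin{equation}\label{eq:ball}
\sum_{w\in\text{ball}}\#\{\text{neighbors of }w\}\ge r\delta'^2/3 .
\end{equation}

\textbf{Step 1: Proof of (a).}
If $\tau\le\delta^2$, then $u\notin\cU$ means that $u$ has lost all its edges.
This has probability at most $\epsilon^\delta\le\epsilon/\delta$.

Let $\tau>\delta^2$, and take the ball of radius $r+1$ about $u$ in $\cG$.
The sum in \eqref{eq:ball} is at least $r\delta^2/3\ge\delta\sqrt\tau/3$ or, if the ball is all of $\cG$, at least $\vol(\cG)/2\ge\delta\sqrt\tau/2$.
So at least $2m$ edges meet the ball.
Each of them survives, together with a fixed shortest path joining it to $u$, with probability at least $1-(r+2)\epsilon$.
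If $u\notin\cU$, this fails for at least half of them.
Markov's inequality gives $\Pr(u\notin\cU)\le2(r+2)\epsilon\le8\epsilon\rho$.

\textbf{Step 2: A variational quantity.}
Put $g_{uv}=\bY_v-(\bP\bY)_u$, so that
\begin{equation}\label{eq:g}
\sum_v\bA_{uv}g_{uv}=0,\qquad \sum_{u,v}\bA_{uv}|g_{uv}|^2=\cD .
\end{equation}
A \emph{field} $f$ assigns a pair of feature vectors $f_u=(e_u,z_u)$ to each node.
For an edge $b=uv$, define
\begin{align*}
q_b(f)&=|e_v-z_u|^2+|e_u-z_v|^2+t\big(|f_u|^2+|f_v|^2\big),\\
\phi_b(f)&=\langle g_{uv},z_u\rangle+\langle g_{vu},z_v\rangle,\qquad J_b=2\phi_b-q_b .
\end{align*}
For a loop, use half of the same expressions with $v=u$.
Let $q_\cH,\phi_\cH,J_\cH$ be the sums over the edges and loops of $\cH$.
The reverse triangle inequality gives
\begin{equation}\label{eq:scalar}
q_\cH(f)\ge\sum_{\text{edges }uv\text{ of }\cH}\big(|f_u|-|f_v|\big)^2+t\sum_ud_u^\cH|f_u|^2 .
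\end{equation}
Let $Q_0(\cH)$ be the maximum of $J_\cH$ over fields supported on $\cU(\cH)$.
We claim that (b) follows from
\begin{equation}\label{eq:goal}
\E\,Q_0(\hG)\lesssim\big(\epsilon\rho+\iota\epsilon^2\tau/\delta\big)\cD .
\end{equation}

Take $e=\hY-\bY$ and $z=\hP\hY-\bP\bY$ on $\cU$, and zero elsewhere.
For $u\in\cU$, we have $\hat d_uz_u=\sum_v\hA_{uv}(e_v+g_{uv})$.
Expanding the square below therefore yields
\[
\|z\|_\cU^2-\|e\|_\cU^2=2\phi_{\hG}(f)-\sum_{u,v}\hA_{uv}|e_v-z_u|^2 .
\]
From $J_{\hG}(\theta f)\le Q_0(\hG)$, we get $2\phi_{\hG}(f)\le\theta q_{\hG}(f)+Q_0(\hG)/\theta$.
Since $\theta\le1$, it follows that
\[
\|z\|_\cU^2-\|e\|_\cU^2\le\theta t\big(\|e\|_\cU^2+\|z\|_\cU^2\big)+Q_0(\hG)/\theta .
\]
As $\theta t\le1/4$, this gives $\|z\|_\cU^2\le(1+\theta/\tau)\|e\|_\cU^2+2Q_0(\hG)/\theta$.
It remains to prove \eqref{eq:goal}.

\textbf{Step 3: Removing nodes of low degree.}
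Call a field \emph{admissible} for $\cH$ if it is supported on $\cU(\cH)\setminus\cW(\cH)$.
Let $Q(\cH)$ be the maximum of $J_\cH$ over admissible fields. We show that
\begin{equation}\label{eq:unpin}
\E\big[Q_0(\hG)-Q(\hG)\big]\lesssim(\epsilon/\delta)\,\cD .
\end{equation}
If $\delta\le8$, the nodes of $\cW(\hG)$ have no neighbors and lie outside $\cU$, so $Q_0=Q$.
Assume that $\delta>8$.

View $e$ and $z$ as the values of one function on two copies of $\cU$.
The matrix of $q_{\hG}$ is then $(1+t)\bD'-\bA'$, where $\bA'$ and $\bD'$ are the adjacency and degree matrices of the bipartite double cover of $\hG$ over $\cU$.
Its inverse is
\[
\sum_{j\ge0}(1+t)^{-j-1}(\bD'^{-1}\bA')^j\bD'^{-1}.
\]
The inverse of the principal submatrix for admissible fields is the same series, restricted to walks that avoid $\cW(\hG)$.
Hence $Q_0-Q=\sum_{x,y}R_{xy}\langle\varphi_x,\varphi_y\rangle$, where the symmetric matrix $R\ge0$ collects the walks that visit $\cW(\hG)$.
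Here $\varphi$ vanishes on the $e$-copy and equals $\varphi_u=\sum_v\hA_{uv}g_{uv}$ on the $z$-copy.

Let $\pi_j(u)$ be the probability, given $\hG$, that the random walk on $\hG$ from $u$ visits $\cW(\hG)$ by time $j$.
Use $2|\varphi_x||\varphi_y|\le|\varphi_x|^2\hat d_y/\hat d_x+|\varphi_y|^2\hat d_x/\hat d_y$ and $|\varphi_u|^2\le\hat d_u\sum_v\bA_{uv}|g_{uv}|^2$. This gives
\begin{equation}\label{eq:schur}
Q_0(\hG)-Q(\hG)\le\sum_{u\in\cU}\Big(\sum_v\bA_{uv}|g_{uv}|^2\Big)\sum_{j\ge0}(1+t)^{-j-1}\pi_j(u).
\end{equation}

A node in $\cW(\hG)$ has kept at most $\lfloor\delta/8\rfloor$ of any $\delta$ prescribed edges at that node.
Since $\epsilon\le1/2$ and $7\delta/8\ge5$, this has probability at most
\[
p=\binom{\delta}{\lfloor\delta/8\rfloor}\epsilon^{7\delta/8}
\le(8\mathrm e)^{\delta/8}\epsilon^{7\delta/8}
\le32\,\epsilon^5(\mathrm e/16)^{\delta/8}\lesssim(\epsilon/\delta)^5 .
\]
Generate the walk and $\hG$ together.
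At each step, propose uniformly random edges or loops of $\cG$ at the current node until a surviving one is found, and stop if none exists.
Reveal the status of an edge only when it is first proposed.
A newly revealed edge survives with conditional probability at least $1/2$, and it then ends the step.
So on average at most $2j$ edges are revealed in $j$ steps.

Call a node \emph{touched} if it is $u$ or an endpoint of a proposed edge.
Every visited node is touched, and on average at most $2j+1$ nodes are touched.
When a node is first touched, none of its edges has yet been revealed.
It therefore belongs to $\cW(\hG)$ with conditional probability at most $p$.
Thus $\E\pi_j(u)\le(2j+1)p$, and the expectation of \eqref{eq:schur} is $O(\tau^2p\,\cD)$.
The assumption $\epsilon\rho\le1$ implies $\tau\le\delta^2/\epsilon^2$, which proves \eqref{eq:unpin}.

\textbf{Step 4: A pointwise estimate.}
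Let $\zeta$ be admissible for $\cH$, and let $b$ be an edge of $\cH$.
Suppose that the component of $u$ in $\cH-b$ has at least $m/2$ edges. We claim that
\begin{equation}\label{eq:local}
|\zeta_u|^2\le C_0\,\rho\,q,\qquad q=q_{\cH-b}(\zeta),
\end{equation}
with $C_0$ absolute.
Work in $\cH-b$, put $h_w=|\zeta_w|$, and assume $h_u\ne0$.
Every node $w$ of the component with $h_w\ne0$ has at least $\max\{1,\delta/8-1\}\ge\delta/16$ neighbors.

If $\tau\le\delta^2$, average $h_u^2\le2(h_u-h_w)^2+2h_w^2$ over the neighbors $w$ of $u$.
By \eqref{eq:scalar},
\[
h_u^2\le\frac{32}\delta\Big(q+\frac{16}{\delta t}\,q\Big)\lesssim\rho q .
\]
If $\tau>\delta^2$, take the ball of radius $r+1$ about $u$.
For each $w$ in it, the Cauchy--Schwarz inequality along a shortest path gives $(h_u-h_w)^2\le(r+1)q$.
This proves \eqref{eq:local} if $h$ vanishes somewhere in the ball.
Otherwise, \eqref{eq:ball} shows that the volume $V$ of the ball satisfies $V\ge\min\{m,r(\delta/16)^2/3\}\gtrsim\delta\sqrt\tau$.
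Averaging over the ball with degree weights gives $h_u^2\le2(r+1)q+2q/(tV)\lesssim\rho q$.

\textbf{Step 5: Edges that cut off a small piece.}
Let $f$ be the maximizer defining $Q=Q(\cH)$.
Since $J_\cH$ is quadratic,
\begin{equation}\label{eq:opt}
q_\cH(f)=Q,\qquad J_\cH(f+\zeta)=Q-q_\cH(\zeta)\quad\text{for all admissible }\zeta .
\end{equation}
Admissibility and \eqref{eq:scalar} give
\begin{equation}\label{eq:mass}
\sum_u|f_u|^2\le32\tau Q/\delta .
\end{equation}
For an edge $b$ of $\cH$ with an endpoint $u\in\cU(\cH)$, the \emph{side} of $(b,u)$ is the component of $u$ in $\cH-b$.
Call $(b,u)$ \emph{exceptional} if its side has fewer than $m/2$ edges.
Then $b$ is a bridge, because removing an edge of a cycle keeps a component connected and leaves at least half of its edges.
We claim that
\begin{equation}\label{eq:exc}
\sum_{(b,u)\text{ exceptional}}|f_u|^2\lesssim\Big(\frac1\delta+\frac\tau{\delta^2}\Big)Q\le\rho(1+\rho)Q .
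\end{equation}

Let $\cN(b,u)$ be the set of neighbors of $u$ in $\cH-b$.
These sets are disjoint for distinct exceptional pairs.
To see this, suppose that $w\in\cN(b,u)\cap\cN(b',u')$.
Both sides contain $w$, so $b\ne b'$.
The two bridges cut their component into a middle part and two outer parts.
If both sides contain the middle part, they cover all edges of the component.
The component then has fewer than $m$ edges, contrary to $u\in\cU(\cH)$.
Otherwise, up to exchanging the pairs, the side of $(b,u)$ is an outer part and $u'$ lies in the middle part.
The edge $wu'$ must then be $b$. This gives $w=u$, which is impossible.

Consider an exceptional pair with $f_u\ne0$.
If $\cN(b,u)$ is nonempty, it has at least $\delta/16$ elements, and
\[
|f_u|^2\le\frac{32}\delta\sum_{w\in\cN(b,u)}\Big[\big(|f_u|-|f_w|\big)^2+|f_w|^2\Big].
\]
In the sum over such pairs, each node $w$ occurs at most once and each edge at most twice.
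By \eqref{eq:scalar} and \eqref{eq:mass}, their total obeys \eqref{eq:exc}.
If $\cN(b,u)$ is empty, then $b$ is the only edge at $u$, and $f_u\neq0$ forces $\delta\le8$.
By \eqref{eq:mass}, these pairs contribute at most $256\tau Q/\delta^2$.
This proves \eqref{eq:exc}.

\textbf{Step 6: Deleting one more edge.}
Fix an edge $b=uv$ of $\cH$, and let $f'$ be the maximizer for $\cH-b$.
Deleting an edge can only shrink $\cU(\cdot)$ and enlarge $\cW(\cdot)$.
Hence $\zeta=f'-f$ is admissible for $\cH$.
Write $q_b(\cdot,\cdot)$ for the bilinear form of $q_b$.
From $J_{\cH-b}=J_\cH-J_b$ and \eqref{eq:opt},
\begin{align*}
Q(\cH-b)-Q&=-J_b(f)-2\phi_b(\zeta)+2q_b(f,\zeta)-q_{\cH-b}(\zeta)\\
&\le-J_b(f)+2c_b\big(|\zeta_u|+|\zeta_v|\big)-q_{\cH-b}(\zeta),
\end{align*}
where $c_b=(|g_{uv}|^2+|g_{vu}|^2)^{1/2}+(2q_b(f))^{1/2}$.
Here we used $q_b(\zeta)\le2(|\zeta_u|+|\zeta_v|)^2$.
There are three cases for the endpoint $u$, and likewise for $v$.
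\begin{itemize}
\item If $u\notin\cU(\cH)$, then $\zeta_u=0$.
\item If $(b,u)$ is exceptional, then $f'_u=0$, so $2c_b|\zeta_u|\le\rho c_b^2+|f_u|^2/\rho$.
\item Otherwise, \eqref{eq:local} gives $2c_b|\zeta_u|\le2C_0\rho c_b^2+q_{\cH-b}(\zeta)/2$.
\end{itemize}
Now sum over the edges of $\cH$. We have $\sum_bc_b^2\le2\cD+4Q$.
Since $J_\cH(f)=Q\ge0$, the Cauchy--Schwarz inequality and \eqref{eq:mass} give
\[
-\sum_{\text{edges}}J_b(f)\le\sum_{\text{loops}}J_b(f)
\le2\iota\sqrt{32\tau\cD Q/\delta}
\le32\,\iota\,\frac{\epsilon\tau}\delta\,\cD+\frac Q\epsilon .
\]
Together with \eqref{eq:exc} and $1+\rho\le2/\epsilon$, this yields
\begin{equation}\label{eq:gen}
\sum_{\text{edges }b\text{ of }\cH}\big[Q(\cH-b)-Q(\cH)\big]
\le C\Big(\rho+\iota\frac{\epsilon\tau}\delta\Big)\cD+\frac C\epsilon\,Q(\cH).
\end{equation}

\textbf{Step 7: Integration.}
Delete each edge of $\cG$ at an independent exponential time of mean one, and let $\cH_\nu$ be the graph at time $\nu$.
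The derivative of $\E Q(\cH_\nu)$ is the expectation of the left side of \eqref{eq:gen} at $\cH=\cH_\nu$.
By \eqref{eq:g}, $\phi_\cG=0$, so $Q(\cH_0)=0$.
The graph $\hG$ has the law of $\cH_\nu$ at $\nu=-\log(1-\epsilon)\le2\epsilon$.
Gr\"onwall's inequality gives $\E Q(\hG)\lesssim(\epsilon\rho+\iota\epsilon^2\tau/\delta)\cD$.
Adding \eqref{eq:unpin} proves \eqref{eq:goal}.
\end{proof}

\section{Sensitivity to Insertions}\label{app:ins}
\begin{proof}[Proof of Proposition~\ref{prop:ins}]
Assume \eqref{eq:unit}. By the trivial bound, we may assume $\alpha\le1$.
Let $a=N\epsilon_2=\alpha\delta$ and $\bB=\hA-\bA$. Define
\[
\bV=\diag(\bB\mathbf 1)/\delta,\qquad \bM=\hD^{-1/2}\bA\hD^{-1/2}.
\]
Since $d_u/\hat d_u\ge\exp(-\bV_{uu})$, we have
\[
0\le\bS-\bM\le(\bV\bS+\bS\bV)/2,\qquad 0\le\hS-\bM\le\bB/\delta .
\]
Telescoping and $0\le\bM\le\bS$ give
\begin{equation}\label{eq:tele}
0\le\bS^n-\bM^n\le\sum_{j=0}^n\bS^j\bV\bS^{n-j},\qquad
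0\le\hS^n-\bM^n\le\frac1\delta\sum_{j=0}^{n-1}\hS^j\bB\,\bS^{n-1-j}.
\end{equation}

\textbf{Reduction to powers.}
Let $\bS'\in\{\bS,\hS\}$. Let $\bX'_\ell$ and $\bX^M_\ell$ be the features computed with $\bS'$ and with $\bM$.
Write $|\bX|$ for the vector of row norms of $\bX$, and put $p_\ell(\lambda)=\prod_{i\le\ell}\sum_kw_{ik}\lambda^k$. Then
\[
|\bX'_\ell|\le p_\ell(\bS')|\bX_0|,\qquad
|\bX'_\ell-\bX^M_\ell|\le\big(p_\ell(\bS')-p_\ell(\bM)\big)|\bX_0| .
\]
Both follow by induction from (A1). For the second, use
\[
\bS'^k\bX'_{\ell-1}-\bM^k\bX^M_{\ell-1}=(\bS'^k-\bM^k)\bX'_{\ell-1}+\bM^k(\bX'_{\ell-1}-\bX^M_{\ell-1}),
\]
where $\bS'^k-\bM^k\ge0$ and $\bM^k\ge0$.
The polynomial $p_L$ is a convex combination of monomials of degree at most $T$.
So it suffices to prove $\E\|\bR\bx\|^2\lesssim\Psi_2$ for $\bR=\bS'^n-\bM^n$, $1\le n\le T$, and a fixed unit vector $\bx\ge0$.

\textbf{First estimate.}
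Let $\bv=\bD^{1/2}\mathbf 1$ if $\bS'=\bS$, and $\bv=\hD^{1/2}\mathbf 1$ if $\bS'=\hS$.
Then $\bS'\bv=\bv$, so $\bR\bv\le\bv$.
The Cauchy--Schwarz inequality gives $(\bR\bx)_u^2\le v_u\sum_w\bR_{uw}x_w^2/v_w$. By symmetry of $\bR$,
\[
\|\bR\bx\|^2\le\sum_wx_w^2\,(\bR\bv)_w/v_w .
\]
For $\bS'=\bS$, \eqref{eq:tele} and $\E\bV\le\alpha\bI$ give $\E\bR\bv\le(n+1)\alpha\bv$.
For $\bS'=\hS$,
\[
\hD^{-1/2}\bR\bv=\sum_{j<n}(\hD^{-1}\bA)^j\big(\mathbf 1-\hD^{-1}\bA\mathbf 1\big)\le\sum_{j<n}\bP^j\bV\mathbf 1,
\]
whose expectation is at most $n\alpha\mathbf 1$. In both cases,
\begin{equation}\label{eq:ins1}
\E\|\bR\bx\|^2\le2\alpha T .
\end{equation}

\textbf{Second estimate.}
Let $\bZ\in\{\bV,\bB/\delta\}$, and let $\by\ge0$ be deterministic with $\|\by\|\le1$.
The symmetric nonnegative matrix $\E\bZ$ has row sums at most $\alpha$, so $\|\E\bZ\|\le\alpha$.
The vector $\bZ\by$ is a sum over absent edges $uv$ of independent Bernoulli$(\epsilon_2)$ multiples of fixed vectors.
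Each such vector is supported on $\{u,v\}$ and has squared norm $(y_u^2+y_v^2)/\delta^2$.
Every column of $\bS$ has squared norm at most $1/\delta$.
Adding the squared mean and the variance, we obtain
\[
\E\|\bZ\by\|^2\le\alpha^2+\alpha/\delta,\qquad \E\|\bS\bZ\by\|^2\le\alpha^2+2\alpha/\delta^2 .
\]
There are $O(N^i)$ walks of length four from a given node that visit exactly $i$ other nodes, $1\le i\le4$, and each uses at least $i$ distinct edges.
So the row sums of $\E\bB^4$ are $O(a+a^4)$, and $\E\|\bB^2\by\|^2\lesssim a+a^4$.
As $\hS\le\bS+\bB/\delta$ and $\alpha\le1$, it follows that
\[
\E\|\hS\bB\by\|^2/\delta^2\lesssim\alpha^2+\alpha/\delta^2 .
\]
Apply Minkowski's inequality to \eqref{eq:tele}.
The term $j=0$ contributes at most $(\alpha^2+\alpha/\delta)^{1/2}$, and each other term contributes $O((\alpha^2+\alpha/\delta^2)^{1/2})$. Thus
\begin{equation}\label{eq:ins2}
\E\|\bR\bx\|^2\lesssim\alpha/\delta+\alpha^2T^2+\alpha T^2/\delta^2 .
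\end{equation}
Use \eqref{eq:ins1} when $T\ge\delta^2$, and \eqref{eq:ins2} otherwise.
\end{proof}

\section{GCNN Sensitivity}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume \eqref{eq:unit}. By the trivial bound, we may assume $\Psi_1+\Psi_2\le1/4$.
We first take $\epsilon_2=0$ and $\epsilon=\epsilon_1>0$.
The squared error is additive over the components of $\cG$, and the network is homogeneous.
So we may assume that $\cG$ is connected and $\|\bX_0\|_F=1$.
Let $\cU$ and $\eta$ be given by Theorem~\ref{thm:shift} with
\[
\tau=\min\{T,(\vol(\cG)/\delta)^2\}.
\]
By (A2), the signals $\bY_\ell=\bD^{-1/2}\bX_\ell$ satisfy \eqref{eq:net} with $\bP$ in place of $\bS$.
Let $\hY_\ell$ satisfy \eqref{eq:net} with $\hP$, starting from $\hY_0=\bY_0$.

\textbf{Remaining energy.}
If $\iota=0$ and $\cG$ is bipartite, call its two sides the \emph{classes}. Otherwise, all nodes form one class.
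Let $s(\bY)$ be the $\|\cdot\|_{\bD}$-distance from $\bY$ to the space of signals that are constant on each class.
The activations and the weights preserve such signals.
Hence the seminorm $s$ satisfies
\begin{equation}\label{eq:slayer}
s(\bY_\ell)\le\sum_kw_{\ell k}\,s(\bP^k\bY_{\ell-1}).
\end{equation}
The matrix $\bP$ is self-adjoint for $\|\cdot\|_{\bD}$ and maps this space isometrically onto itself. Therefore
\begin{equation}\label{eq:sdiss}
s(\bY)^2-s(\bP\bY)^2=\cD(\bY).
\end{equation}
In particular, $s\le1$ throughout the clean network.

We also need a form of the diameter--volume bound on the spectral gap \cite{chung}:
\begin{equation}\label{eq:gap}
s(\bY)^2\le6\,(\vol(\cG)/\delta)^2\,\cD(\bY).
\end{equation}
To prove it, place $\bY$ and $\bP\bY$ on the two halves of the bipartite double cover of $\cG$.
By \eqref{eq:diss}, the squared differences along its edges sum to $\cD(\bY)$.
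The cover has $2N$ nodes, each with at least $\delta$ neighbors.
Its shortest paths thus have length at most $6N/\delta\le6\vol(\cG)/\delta^2$.
If $u$ and $v$ lie in the same class, their copies in the first half are connected, so $|\bY_u-\bY_v|^2\le6\vol(\cG)\cD(\bY)/\delta^2$.
Fixing one $v$ in each class and summing with weights $d_u$ gives \eqref{eq:gap}.

\textbf{Propagation through the layers.}
We follow the pairs $(\hP^k\hY_{\ell-1},\bP^k\bY_{\ell-1})$ through the network.
For such a pair $(\hY,\bY)$, write $\xi=\E\|\hY-\bY\|_\cU^2$ and $s=s(\bY)$.
Let $\xi'$ and $s'$ be the values after one more shift.
By \eqref{eq:shift} and \eqref{eq:sdiss},
\begin{equation}\label{eq:rec}
\xi'\le(1+\theta/\tau)\,\xi+(\eta/\theta)(s^2-s'^2),\qquad 0<\theta\le1 .
\end{equation}
Initially $\xi=0$. At the end of a layer, (A1) and convexity give
\begin{equation}\label{eq:elayer}
\E\|\hY_\ell-\bY_\ell\|_\cU^2\le\sum_kw_{\ell k}\,\E\|\hP^k\hY_{\ell-1}-\bP^k\bY_{\ell-1}\|_\cU^2 .
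\end{equation}

Suppose first that $\tau=T$.
After at most $n$ shifts, we have $\xi\le(1+1/T)^n\eta(1-s^2)$.
This bound passes through a shift by \eqref{eq:rec} with $\theta=1$.
It passes through the end of a layer by \eqref{eq:slayer} and \eqref{eq:elayer}, because $1-s^2$ is concave and decreasing for $s\ge0$.

Suppose next that $\tau=(\vol(\cG)/\delta)^2$. We claim that $\xi\le96\eta(1-s)$ throughout.
The ends of layers are handled as before.
For a shift with $s>0$, take $\theta=s/24$.
Since $s^2-s'^2\le2s(s-s')$, inequality \eqref{eq:gap} gives $\theta/\tau\le(s-s')/2$.
Using $\xi\le96\eta$ in \eqref{eq:rec}, we get
\[
\xi'\le\xi+48\eta(s-s')+48\eta(s-s')\le96\eta(1-s').
\]
If $s=0$, then $s'=0$, and letting $\theta\to0$ gives $\xi'\le\xi$.
In both cases we conclude that
\begin{equation}\label{eq:Yfinal}
\E\|\hY_L-\bY_L\|_\cU^2\le96\eta .
\end{equation}

\textbf{Return to the symmetric GSO.}
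Let $\hat\Phi$ be the network with GSO $\hS$, and let $\bOm=(1-\epsilon)^{-1/2}\hD^{1/2}\bD^{-1/2}$.
By (A2), $\hat\Phi(\bOm\bX_0)=(1-\epsilon)^{-1/2}\hD^{1/2}\hY_L$. Hence
\[
\hX_L-\bX_L=\big[\hat\Phi(\bX_0)-\hat\Phi(\bOm\bX_0)\big]
+\frac{\hD^{1/2}(\hY_L-\bY_L)}{\sqrt{1-\epsilon}}+(\bOm-\bI)\bX_L .
\]
The degree $\hat d_u$ has mean $(1-\epsilon)d_u+\iota\epsilon$ and variance at most $\epsilon d_u$.
So $\E(\bOm_{uu}-1)^2\le\E(\bOm_{uu}^2-1)^2\le8\epsilon/\delta$.
Since $\hat\Phi$ is nonexpansive and $\bX_0,\bX_L$ are deterministic, the first and third terms have mean square at most $8\epsilon/\delta$.
On the rows in $\cU$, the second term is controlled by \eqref{eq:Yfinal}.

The map $\hat\Phi$ acts separately on the components of $\hG$.
The remaining rows therefore satisfy
\[
\sum_{u\notin\cU}|(\hX_L-\bX_L)_u|^2\le2\sum_{u\notin\cU}\big(|(\bX_0)_u|^2+|(\bX_L)_u|^2\big).
\]
By Theorem~\ref{thm:shift}(a), the expectation is at most $32\epsilon\rho(\tau)$.
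As $\tau\le T$, this proves \eqref{eq:main} for $\epsilon_2=0$.

\textbf{Both types of error.}
Return to a general graph and a general $\epsilon_2$.
From $\Psi_2\le1/4$, we have $\epsilon_2\le\alpha\le1/2$.
Form $\cG^+$ by inserting each absent edge with probability $\epsilon_2/(1-\epsilon_1)\le2\epsilon_2$.
Then delete each edge of $\cG^+$ with probability $\epsilon_1$.
The resulting graph has the law \eqref{eq:model}.
Proposition~\ref{prop:ins} bounds the first change.
Every node of $\cG^+$ has at least $\delta$ neighbors, so the deletion bound applies to the second change, conditionally on $\cG^+$.
The triangle inequality gives \eqref{eq:main}.
\end{proof}

\section{Lower Bounds}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to attain each summand of \eqref{eq:rates}, capped at one, by a separate example.

\textbf{Deletions.}
Take $\epsilon_1=\epsilon=\bar\epsilon$ and $\epsilon_2=0$.
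Replacing $\delta$ by $\max\{\delta,4\}$ changes $\Psi_1$ by a bounded factor, so assume $\delta\ge4$.
In (i)--(iii), every clique has $\delta+1$ nodes and volume between $\delta^2$ and $2\delta^2$.

\emph{(i) One clique.}
Let $K=1$, and let $\bx$ be the impulse at $u$.
Deleting $uv$ changes the output at $v$ from $1/(\delta+\iota)$ to zero.
The mean-square error is at least $\epsilon\delta/(\delta+1)^2\gtrsim\epsilon/\delta$.
This is of order $\Psi_1$ when $T\le\delta$.

\emph{(ii) A star of cliques.}
For $T\ge\delta$, put $K=\min\{T,\lfloor\delta^2/4\rfloor\}$ and $n=\lfloor\delta^2/(4K)\rfloor$.
Then $1\le n\le\delta/4$ and $n\ge\delta^2/(8K)$.
Join a clique $\cC_0$ to cliques $\cC_1,\dots,\cC_n$ by one bridge each, with distinct endpoints in $\cC_0$.

All transition probabilities are at most $1/\delta$.
So a walk crosses a bridge out of its initial clique with probability at most $1/\delta$ in the first step, and at most $n/\delta^2$ in each later step.
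It therefore stays in that clique for $K$ steps with probability at least $1/2$.
Count the walks from $\cC_i$ to $\cC_0$ that cross a bridge exactly once, and reverse the part before the crossing.
By reversibility, each of the $K$ crossing times contributes at least $1/4$ to the sum
\[
\sum_{v\in\cC_i}d_v(\bP^K\mathbf 1_{\cC_0})_v .
\]
Let $\bx$ be the unit vector proportional to $\bD^{1/2}\mathbf 1_{\cC_0}$.
By the Cauchy--Schwarz inequality, the squared norm of $\bS^K\bx$ on $\cC_i$ is at least $(K/4)^2/(\vol(\cC_0)\vol(\cC_i))\gtrsim K^2/\delta^4$.
If the $i$th bridge is deleted, $\hS^K\bx$ vanishes on $\cC_i$.
The mean-square error is thus $\gtrsim n\epsilon K^2/\delta^4\gtrsim\epsilon\min\{1,T/\delta^2\}$.
This is of order $\Psi_1$ for $\delta\le T\le C_1\delta^2$, where $C_1$ is the absolute constant chosen next.

\emph{(iii) A chain of cliques.}
For $T\ge C_1\delta^2$, put $K=T$ and $r=\lfloor\sqrt{T/C_1}/\delta\rfloor$.
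Arrange $3r$ cliques in a row, and join consecutive cliques by one bridge.
Let $\by$ be the indicator of the first $r$ cliques. Its degree-weighted mean $\bar y$ is at least $1/6$.
The total volume is at most $6r\delta^2$, so \eqref{eq:sdiss} and \eqref{eq:gap} give
\[
\|\bP^T\by-\bar y\mathbf 1\|_{\bD}^2\le\exp(-C_1/216)\,\|\by\|_{\bD}^2 .
\]
The last $r$ cliques have volume at least $\|\by\|_{\bD}^2/2$.
For $C_1$ large enough, the restriction of $\bP^T\by$ to them therefore has norm at least $\|\by\|_{\bD}/10$.
Take $\bx$ proportional to $\bD^{1/2}\by$.
If any of the $r+1$ bridges between the first and the last $r$ cliques is deleted, $\hS^T\bx$ vanishes on the last $r$ cliques.
The mean-square error is at least $(1-(1-\epsilon)^r)/100\gtrsim\min\{1,\epsilon\sqrt T/\delta\}$.

\textbf{Insertions.}
Now $\delta\ge1$ is arbitrary. Take $\epsilon_1=0$, $\alpha=\min\{\bar\alpha,1\}$, $a=\alpha\delta$ and $\epsilon_2=a/N$.

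\emph{(iv) Two cliques.}
Take two disjoint cliques on $\delta+1$ nodes each, $K=1$, and the impulse at $u$.
For $v$ in the other clique, $\E[1/(\hat d_u\hat d_v)\mid uv\text{ inserted}]\ge(\delta+2+a)^{-2}$ by Jensen's inequality.
The mean-square error is at least $(a/2)(4\delta)^{-2}\gtrsim\alpha/\delta$.

\emph{(v) A complete bipartite graph beside a large clique.}
Let $n\ge\delta$.
Let $\cG$ be the disjoint union of the complete bipartite graph with sides of sizes $\delta$ and $n$, and a clique on the remaining $N-n-\delta$ nodes.
Let $\bS_0$ be the GSO of the bipartite component, and let $\bx$ be its positive unit eigenvector with eigenvalue one.
Take $K=T$, and let $N\to\infty$.

The numbers $\kappa_u$ of insertions at the nodes of this component converge in law to independent Poisson$(a)$ variables.
With probability tending to one, no edge is inserted inside the component.
The block of $\hS$ joining it to the clique tends to zero in probability, because the degrees in the clique tend to infinity.
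Consequently, $\|\hS^T\bx\|$ converges in law to $\|\bM^T\bx\|$, where
\[
\bM=\bLa^{1/2}\bS_0\bLa^{1/2},\qquad \bLa=\diag\big(d_u/(d_u+\kappa_u)\big).
\]
The other eigenvalues of $\bS_0$ are among $\iota/(\delta+\iota)$, $\iota/(n+\iota)$, and the sum of these two numbers minus one.
All are at most $1/2$, so $\bS_0\preceq(\bI+\bx\bx^\top)/2$ in the semidefinite order.
Since $\bM\ge0$, its norm is its largest eigenvalue.
Also, $x_v^2\ge1/(2n)$ on the side of size $n$.
With the sum running over that side, we obtain
\[
\|\bM\|\le\frac{1+\bx^\top\bLa\bx}2\le1-Z,\qquad Z=\frac1{4n}\sum_v\frac{\kappa_v}{\delta+1+\kappa_v}.
\]
As $\bS^T\bx=\bx$, it follows that
\begin{equation}\label{eq:leak}
\liminf_{N\to\infty}\E\|(\hS^T-\bS^T)\bx\|^2\ge\E\big(1-(1-Z)^T\big)^2\ge\tfrac14\,\E\min\{1,T^2Z^2\}.
\end{equation}

We make two choices of $n$.
As $n\to\infty$, $Z$ converges in probability to $(a/4)\,\E(\delta+2+\kappa_v)^{-1}\ge\alpha/16$.
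So for large $n$, \eqref{eq:leak} is $\gtrsim\min\{1,\alpha^2T^2\}$.
This also settles the case $\bar\alpha\ge1$.

Next take $n=\max\{\delta,\lceil T/\delta\rceil\}$.
With probability $1-\exp(-an)$, some $\kappa_v$ is positive, and then $Z\ge1/(12n\delta)$.
Hence \eqref{eq:leak} is $\gtrsim\min\{1,an\}\,T^2/(n\delta)^2$.
For $T\ge\delta^2$, this is $\gtrsim\min\{1,\alpha T\}$.
For $T<\delta^2$ and $\alpha\delta^2\le1$, it equals $\alpha T^2/\delta^2$.
For $T<\delta^2$ and $\alpha\delta^2>1$, the summand $\alpha T^2/\delta^2$ is at most $\alpha^2T^2$, which the first choice of $n$ covers.
\end{proof}

\begin{thebibliography}{99}
\bibitem{kipf} T.~N. Kipf and M.~Welling, ``Semi-supervised classification with graph convolutional networks,'' in \emph{Proc. ICLR}, 2017.
\bibitem{wu} F.~Wu \emph{et al.}, ``Simplifying graph convolutional networks,'' in \emph{Proc. ICML}, 2019.
\bibitem{gama} F.~Gama, J.~Bruna, and A.~Ribeiro, ``Stability properties of graph neural networks,'' arXiv:1905.04497.
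\bibitem{kenlay1} H.~Kenlay, D.~Thanou, and X.~Dong, ``On the stability of graph convolutional neural networks under edge rewiring,'' arXiv:2010.13747.
\bibitem{kenlay2} H.~Kenlay, D.~Thanou, and X.~Dong, ``Interpretable stability bounds for spectral graph filters,'' arXiv:2102.09587.
\bibitem{wang} X.~Wang, E.~Ollila, and S.~A. Vorobyov, ``Graph convolutional neural networks sensitivity under probabilistic error model,'' arXiv:2203.07831.
\bibitem{miettinen} J.~Miettinen, S.~A. Vorobyov, and E.~Ollila, ``Modelling and studying the effect of graph errors in graph signal processing,'' \emph{Signal Processing}, vol.~189, 2021.
\bibitem{oliveira} R.~I. Oliveira, ``Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges,'' arXiv:0911.0600.
\bibitem{lupeng} L.~Lu and X.~Peng, ``Spectra of edge-independent random graphs,'' arXiv:1204.6207.
\bibitem{gao} Z.~Gao, E.~Isufi, and A.~Ribeiro, ``Stability of graph convolutional neural networks to stochastic perturbations,'' arXiv:2106.10526.
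\bibitem{testa} L.~Testa \emph{et al.}, ``Stability of graph convolutional neural networks through the lens of small perturbation analysis,'' arXiv:2312.12934.
\bibitem{nzhang} N.~Zhang, H.~Kenlay, L.~Zhang, M.~Cucuringu, and X.~Dong, ``On the stability of graph convolutional neural networks: A probabilistic perspective,'' arXiv:2506.01213.
\bibitem{yzhang} Y.~Zhang, Z.~Ma, Q.~Zhang, and Z.~Wang, ``Misclassification rate and privacy-utility trade-offs in graph convolutional networks via subsampling stability,'' arXiv:2605.01987.
\bibitem{gany} A.~Gany, P.~Landrier, B.~Cautis, L.~V.~S. Lakshmanan, and S.~Maniu, ``On the informativeness of structural stability bounds for GNNs: GINs versus GATs,'' arXiv:2611.25603.
\bibitem{oono} K.~Oono and T.~Suzuki, ``Graph neural networks exponentially lose expressive power for node classification,'' in \emph{Proc. ICLR}, 2020.
\bibitem{cai} C.~Cai and Y.~Wang, ``A note on over-smoothing for graph neural networks,'' arXiv:2006.13318.
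\bibitem{aldous} D.~Aldous and J.~A. Fill, \emph{Reversible Markov Chains and Random Walks on Graphs}, unfinished monograph, 2002, Ch.~6.
\bibitem{lyons} R.~Lyons and S.~Oveis Gharan, ``Sharp bounds on random walk eigenvalues via spectral embedding,'' arXiv:1211.0589.
\bibitem{op} R.~I. Oliveira and Y.~Peres, ``Random walks on graphs: New bounds on hitting, meeting, coalescing and returning,'' arXiv:1807.06858.
\bibitem{russo} L.~Russo, ``On the critical percolation probabilities,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~56, pp.~229--237, 1981.
\bibitem{chung} F.~R.~K. Chung, \emph{Spectral Graph Theory}. American Mathematical Society, 1997.
\end{thebibliography}
\end{document}
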